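\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\inte}{\mathbf{int}}

\begin{document}
\begin{frontmatter}

\title{The Least Number of Inputs for Continuous Constrained Stabilization on the $n$-Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Constrained control; unit $n$-sphere; conic constraints; bilinear systems; topological obstructions; navigation functions.
\end{keyword}

\begin{abstract}
We determine how many inputs a driftless system on the $n$-sphere, $n\geq2$, needs if continuous static feedback is to stabilize every free target under every family of disjoint conic constraints, globally for one cone and almost globally for several. The answer is $n$ for odd $n$ and $n+1$ for even $n$. The lower bound holds for every smooth input matrix. It is attained by an explicit system whose inputs are rigid rotations, although such systems need $2n-O(\log n)$ inputs to satisfy the rank condition of existing designs. The feedback is smooth, and the target is exponentially stable whenever it lies off a fixed great sphere of codimension two. As an example, we characterize the single-cone problems that are solvable for a reduced attitude driven about only two axes.
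\end{abstract}
\end{frontmatter}

\section{Introduction}
The pointing direction of a rigid body and the state vector of a finite-level quantum system both evolve on a sphere. In these systems each input generates a rigid rotation of the sphere, which gives the bilinear models of \cite{Brockett1973}. The actuators are fixed when the system is built, whereas the target and the forbidden directions change from one maneuver to the next. It is therefore useful to know how many inputs suffice for all maneuvers.

Conic constraints on the attitude of a spacecraft are commonly enforced by barrier potentials \citep{Lee2014}. On the $n$-sphere, \cite{Berkane2021} used the stereographic projection to import the navigation functions of \cite{Koditschek1990}. They obtained global stabilization for one cone and almost global stabilization for several disjoint cones, assuming that the input matrix has rank $n$ everywhere except possibly at the axis of one cone. \cite{Sawant2025} treated star-shaped constraints, again with an input matrix of rank $n$. Dynamic models and a moving cone are considered in \citep{Sawant2026} and \citep{Santos2026}, respectively. On the negative side, topological conditions are known to be necessary for stabilization \citep{Brockett1983,Coron1990,Kvalheim2023} and for safety \citep{Kvalheim2022,deSa2026}. To our knowledge, it has not been determined how far the rank assumption can be relaxed when both are required.

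In this work we show that the least number of inputs with which continuous static feedback achieves the two conclusions of \cite{Berkane2021}, with asymptotic stability and for all disjoint cones and free targets, is
\begin{equation}\label{eq:mstar}
 m^\star(n):=2\lfloor n/2\rfloor+1,\qquad n\geq2 .
\end{equation}
For even $n$, the lower bound comes from a degree identity that links the target to the cones. It applies to problems in which local stabilization and strict repulsion from the cone are each feasible, so no test of either requirement alone can detect it. For the upper bound, we give $m^\star(n)$ rotations that lose rank only on a great sphere of codimension two, and we reshape a navigation function so that the flow crosses this sphere. By comparison, the rank assumption needs at least $2n-O(\log n)$ rotations. On $\mathbb{S}^8$, for instance, it needs at least $15$, while $9$ suffice and $8$ do not. We also show that almost every choice of $n+1$ rotations works, provided that the target and the cone axes avoid a closed null set. {\bf Notation}: $\mathbb{S}^n\subset\R^{n+1}$ is the unit sphere, $\mathsf{T}_x\Sn=x^\perp$ is its tangent space, $\mathbf{d}$ is the geodesic distance, and $e_k$ is the $k$-th coordinate vector. Interiors $\inte(\cdot)$, boundaries, gradients $\nabla V$ and Hessians $\nabla^2V$ are taken on the sphere. We write $\jj$ for the imaginary unit, $\Re$ and $\Im$ for real and imaginary parts, and $w^*$ for the conjugate transpose of $w$. The space $\C^r$ is identified with $\R^{2r}$ through the inner product $\Re(w^*w')$. Smooth means $C^\infty$.

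\section{Problem Formulation}\label{section:problem}
Let $n\geq2$ and consider
\begin{equation}\label{eq:dx}
 \dot x=\Pi(x)u,\qquad x\in\Sn,\quad u\in\R^m,
\end{equation}
where $\Pi$ is smooth and $\Pi(x)^\top x=0$. The {\it singular set} of the system is
\[
 \Z:=\{x\in\Sn:\mathrm{rank}(\Pi(x))<n\}.
\]
We call $\Pi$ {\it rotational} if $\Pi(x)=[A_1x\ \cdots\ A_mx]$ for constant skew-symmetric matrices $A_l$. In that case
\begin{equation}\label{eq:skew}
 \Pi(x)^\top y=-\Pi(y)^\top x,\qquad x,y\in\Sn .
\end{equation}
A {\it task} consists of a target $x_d\in\Sn$ and forbidden cones
\[
 \Oc_i:=\{x\in\Sn:a_i^\top x>\cos\theta_i\},\quad i\in\mathbb{I}:=\{0,\dots,I\},
\]
with axes $a_i\in\Sn$ and angles $\theta_i\in(0,\pi/2)$. Its free space is $\M:=\Sn\setminus\cup_{i\in\mathbb{I}}\Oc_i$.
\begin{assumption}\label{assumption:task}
Every task considered below satisfies:
\begin{enumerate}
 \item $\mathbf{d}(a_i,a_{i'})>\theta_i+\theta_{i'}$ whenever $i\neq i'$.
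 \item $x_d\in\inte(\M)$.
\end{enumerate}
\end{assumption}
Item (1) makes the closed cones disjoint, and item (2) keeps the target off them. Both are taken from \cite{Berkane2021}, who also require $a_0=e_{n+1}$ and $\Z\subseteq\{e_{n+1}\}$. Those two requirements can be met with $m=n$ if $\Pi$ is designed for the cone $\Oc_0$. We drop them, and we fix $\Pi$ before the task is given.
\begin{problem}\label{problem1}
Given a task, find a continuous feedback $u=\kappa(x)$ on $\M$ under which $\M$ is forward invariant and $x_d$ is asymptotically stable, with a region of attraction that equals $\M$ if $I=0$ and has full measure in $\M$ if $I\geq1$.
\end{problem}
If closed-loop solutions are not unique, stability and attraction refer to all of them. We say that $\Pi$ is {\it universal} if Problem~\ref{problem1} is solvable for every task.

\section{Main Results}\label{section:main}
We first record what the rank assumption costs for rotational inputs. The topology of projective spaces used here is classical. The point of the lemma is that the cones cannot hide a loss of rank.
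\begin{lemma}\label{lemma:rank}
Let $\Pi$ be rotational, and suppose that $\Z\cap\inte(\M)=\emptyset$ for some task. Then $\Z=\emptyset$ and
\[
 m\geq2n-6\lceil\log_2(n+1)\rceil .
\]
If $n$ is a power of two, then $m\geq2n-1$.
\end{lemma}
\begin{pf}
Let $x\in\Z$. Some unit vector $y\perp x$ satisfies $y^\top A_lx=0$ for all $l$. Since these forms are alternating, they vanish on the whole plane spanned by $x$ and $y$. Hence the great circle in this plane lies in $\Z$. The circle is connected and is not contained in a single closed cone, so it meets $\inte(\M)$. This contradiction gives $\Z=\emptyset$.

The fields $A_lx$ descend to the projective space $\R\mathbb{P}^n$ and span its tangent spaces. Its tangent bundle therefore has a complement of rank $m-n$ in a trivial bundle. If $n$ is a power of two, the total Stiefel--Whitney class of this complement is $1+t+\dots+t^{n-1}$, with $t$ the generator of the mod $2$ cohomology \citep[\S4]{Milnor1974}. Thus $m-n\geq n-1$.

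For any $n$, the theorem of \cite{Hirsch1959} shows that $\R\mathbb{P}^n$ immerses in $\R^{m+1}$. \cite{Davis1984} proved that $\R\mathbb{P}^{2(p+\nu-1)}$ does not immerse in $\R^{4p-2\nu}$, where $\nu$ is the number of ones in the binary expansion of $p\geq1$. Put $L=\lceil\log_2(n+1)\rceil$ and $p=\lfloor n/2\rfloor-L+1$. If $p\leq0$, the claimed bound is negative. Otherwise $\nu\leq L$ and $2(p+\nu-1)\leq n$, whence $m\geq4p-2L\geq2n-6L$.
\end{pf}

We turn to the obstruction. Recall that an asymptotically stable equilibrium of a continuous vector field in dimension $n$ has index $(-1)^n$ \citep{Krasnoselskii1984,Orsi2003}. For $m=n$, define
\[
 \sigma(x):=\mathrm{sign}\det[\,x\ \ \Pi(x)\,].
\]
Splitting the state space by this sign is familiar from almost-Riemannian geometry \citep{Agrachev2008}. We call $\Oc_i$ {\it regular} if $\sigma(a_i)\neq0$ and $\Pi(x)^\top a_i\neq0$ for all $x\in\overline{\Oc_i}\setminus\{a_i\}$. This holds if $\overline{\Oc_i}\cap\Z=\emptyset$. By \eqref{eq:skew}, it also holds for any angle $\theta_i$ if $\Pi$ is rotational and $a_i\notin\Z$.
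\begin{lemma}\label{lemma:degree}
Let $m=n$, let all cones be regular, and let $\sigma(x_d)\neq0$. Put
\begin{equation}\label{eq:delta}
 \delta:=\Big|(-1)^n\sigma(x_d)+\sum_{i\in\mathbb{I}}\sigma(a_i)\Big| .
\end{equation}
Suppose that a continuous feedback $\kappa$ makes $\M$ forward invariant and $x_d$ asymptotically stable. If $\delta\neq0$, there is another equilibrium in $\M$. If $\kappa$ is $C^1$ and the other equilibria are interior with nonsingular linearizations, there are at least $\delta$ of them.
\end{lemma}
\begin{pf}
Zeros of $\kappa$ are equilibria, so we may assume that $\kappa\neq0$ on $\partial\M$. Orient $\Sn$ so that $\sigma(x)$ is the sign of the determinant of $\Pi(x):\R^n\to\mathsf{T}_x\Sn$. Consider
\[
 g_i(x):=-\Pi(x)^\top a_i=\Pi(x)^\top(x-a_i).
\]
By regularity, $a_i$ is the only zero of $g_i$ in $\overline{\Oc_i}$. The differential there is $\Pi(a_i)^\top$, so this zero has Brouwer degree $\sigma(a_i)$. Extend the $g_i$ from the closed cones to one continuous map $g:\Sn\to\R^n$. Its total degree over the closed manifold $\Sn$ is zero, because $g$ is homotopic to a nonzero constant. Hence its degree over $\inte(\M)$ is $-\sum_i\sigma(a_i)$.

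Forward invariance gives $\kappa^\top g_i=-a_i^\top\dot x\geq0$ on $\partial\Oc_i$. The straight-line homotopy from $\kappa$ to $g$ thus has no zero on $\partial\M$, and
\[
 \deg(\kappa,\inte(\M))=-\textstyle\sum_i\sigma(a_i).
\]
Near $x_d$ the map $\Pi(x)$ is invertible and $\Pi\kappa$ has index $(-1)^n$. So $x_d$ is a zero of $\kappa$ of degree $(-1)^n\sigma(x_d)$, and the remaining zeros have total degree $\pm\delta$. This proves the first claim. At a zero of $\kappa$, the linearization is $\Pi\,D\kappa$. If it is nonsingular, the zero has degree $\pm1$, which proves the second claim.
\end{pf}

Our feedback laws are built from scalar functions. We call a smooth $V:\Sn\to\R$ a {\it potential} for a task if:
\begin{itemize}
 \item $a_i^\top\nabla V>0$ on $\partial\Oc_i$ for every $i$;
 \item its critical points in $\M$ are nondegenerate, and $x_d$ is the only local minimum among them;
 \item $x_d$ is its only critical point in $\M$ when $I=0$.
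\end{itemize}
These properties persist under $C^2$-small perturbations that vanish near $x_d$.

Every task has a potential $V_0$ such that, for some positive function $\lambda$,
\begin{align}
 &\nabla V_0(x)=\lambda(x)\big(a_i-(a_i^\top x)x\big)\ \text{ on }\partial\Oc_i,\label{eq:B1}\\
 &\nabla^2V_0(x_d)\ \text{is a multiple of the identity}.\label{eq:B2}
\end{align}
It suffices to define $V_0$ near $\M$ and extend it smoothly. For $I\geq1$, we follow \cite{Berkane2021}. The stereographic projection $\psi$ from $a_0$ is conformal and maps $\M$ onto a Euclidean sphere world. We take $V_0=\phi\circ\psi$, where $\phi$ is the function of \cite{Koditschek1990} with a sufficiently large integer exponent. They prove that $\phi$ is a Morse function whose only local minimum is the target, where its Hessian is a multiple of the identity, and that it takes its maximum on the whole boundary, with nonzero gradient.

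For $I=0$, let $\ell_d(x):=1-x_d^\top x$ and $\ell_0(x):=\cos\theta_0-a_0^\top x$, and put
\begin{equation}\label{eq:V0}
 V_0:=\frac{\ell_d}{\ell_d+\ell_0},\qquad h(x):=\ell_0(x)x_d-\ell_d(x)a_0 .
\end{equation}
Then $\nabla V_0$ is the tangential part of $-h/(\ell_d+\ell_0)^2$, and \eqref{eq:B1}--\eqref{eq:B2} are immediate. Suppose that $x\in\M\setminus\{x_d\}$ is critical. Then $h(x)$ is a multiple of $x$, so
\[
 h(x)^\top(y-x)=\ell_d(x)\ell_0(y)-\ell_0(x)\ell_d(y)
\]
does not change sign as $y$ ranges over $\Sn$. But it is positive at $y=x_d$ and negative at $y=a_0$. Hence $V_0$ is a potential.

The next lemma replaces the rank assumption by two conditions on the singular set. Its proof uses the partition of unity argument of \cite{Artstein1983}.
\begin{lemma}\label{lemma:feedback}
Suppose that a potential $V$ satisfies:
\begin{itemize}
 \item[(C1)] $\Pi(x)^\top\nabla V(x)\neq0$ for all $x\in(\Z\cap\M)\setminus\{x_d\}$.
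 \item[(C2)] For every $i$ and $x\in\Z\cap\partial\Oc_i$, there is $u\in\R^m$ such that $\nabla V(x)^\top\Pi(x)u<0$ and $a_i^\top\Pi(x')u\leq0$ for all $x'$ near $x$.
\end{itemize}
Then a smooth feedback with $\kappa(x_d)=0$ solves Problem~\ref{problem1}. Its equilibria are the critical points of $V$ in $\M$, and all but $x_d$ are hyperbolic and unstable. If $x_d\notin\Z$, then $x_d$ is exponentially stable.
\end{lemma}
\begin{pf}
At $x\in\partial\Oc_i\setminus\Z$, an input with $\Pi(x)u=-\nabla V(x)$ has both properties in (C2). By compactness, $\partial\M$ is covered by open sets $U_1,\dots,U_q$, each meeting only one $\partial\Oc_i$, on which constant inputs $u_l$ satisfy $\nabla V^\top\Pi u_l<0$ and $a_i^\top\Pi u_l\leq0$. Take a smooth partition of unity $\rho_0,\dots,\rho_q$ on $\M$ subordinate to $\inte(\M),U_1,\dots,U_q$, and define
\begin{equation}\label{eq:kappa}
 \kappa:=-\rho_0\,\Pi^\top\nabla V+\textstyle\sum_{l=1}^q\rho_lu_l .
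\end{equation}
We have $a_i^\top\dot x\leq0$ on $\partial\Oc_i$, so $\M$ is forward invariant by Nagumo's theorem. Off $\Z$, the vector $\Pi^\top\nabla V$ vanishes only at critical points. Together with (C1), this gives $\dot V<0$ at every noncritical point of $\M$. No $U_l$ contains a critical point, so $\kappa=-\Pi^\top\nabla V$ near each of them. Since there are finitely many, every solution converges to one of them, and $x_d$ is asymptotically stable.

At a critical point outside $\Z$, the linearization is $-\Pi\Pi^\top\nabla^2V$, with $\Pi\Pi^\top$ positive definite on the tangent space. Its eigenvalues are real and have the signs of those of $-\nabla^2V$. This gives exponential stability when $x_d\notin\Z$. By (C1), all other critical points lie outside $\Z$. They are therefore hyperbolic and unstable, and their stable manifolds have measure zero.
\end{pf}

We now give the system that attains \eqref{eq:mstar}. Let $r=\lfloor n/2\rfloor$, and define the real subspace $W\subseteq\C^r$ by
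\[
 W:=\begin{cases}\C^r,&n\text{ odd},\\ \R\times\C^{r-1},&n\text{ even}.\end{cases}
\]
Its real dimension is $n-1$, so we can write points of $\R^{n+1}$ as $x=(w,z)\in W\times\C$. Let $P$ be the real orthogonal projection of $\C^r$ onto $W$. With the $2r+1=m^\star(n)$ real inputs $u=(v,\tau)\in\C^r\times\R$, consider
\begin{equation}\label{eq:system}
 \dot w=P(zv+\jj\tau w),\qquad \dot z=-v^*w-\jj\tau z .
\end{equation}
The right-hand side is bilinear, and $x^\top\dot x=\Re(zw^*v)-\Re(\bar zv^*w)=0$. Hence \eqref{eq:system} is rotational. Let $\E:=\{x\in\Sn:z=0\}$, a great sphere of dimension $n-2$.
\begin{lemma}\label{lemma:system}
System \eqref{eq:system} has the following properties:
\begin{itemize}
 \item[(a)] $\Z\subseteq\E$.
 \item[(b)] At $x\in\E$, the range of $\Pi(x)$ contains $\{0\}\times\C$.
 \item[(c)] Let $a,x\in\E$ with $x\neq\pm a$, and let $y=(y_w,y_z)$ with $y_z\neq0$. There is an input $u$ such that $y^\top\Pi(x)u<0$ and $a^\top\Pi(x')u\leq0$ for all $x'$ near $x$.
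\end{itemize}
\end{lemma}
\begin{pf}
Let $z\neq0$ and let $(y_w,y_z)\in\mathsf{T}_x\Sn$. The choice $v=(y_w-\jj\tau w)/z$ gives
\[
 \dot w=y_w,\qquad \bar z\dot z=-y_w^*w-\jj\tau .
\]
By tangency, $\bar z\dot z$ and $\bar zy_z$ have the same real part. A suitable $\tau$ makes their imaginary parts equal, which proves (a). If $z=0$, then $v=-\bar y_zw$ and $\tau=0$ give $\dot x=(0,y_z)$, which proves (b).

For (c), write $a=(\alpha,0)$ and $x=(w,0)$. Suppose first that $\Im(\alpha^*w)\neq0$. Take $\tau=\Im(\alpha^*w)$ and $v=t\bar y_zw$ with $t>0$. At $x$, the velocity is $(P(\jj\tau w),-ty_z)$. Since $\alpha\in W$, we get $a^\top\dot x=-\tau^2<0$. Also $y^\top\dot x<0$ for large $t$.

Suppose next that $\alpha^*w$ is real. Then $|\alpha^*w|<1$, so $w_\perp:=w-(\alpha^*w)\alpha\neq0$. Take $\tau=0$ and $v=\bar y_zw_\perp$. The velocity at $x$ is $(0,-\|w_\perp\|^2y_z)$, so $y^\top\dot x<0$. Finally, $\Pi(a)u=0$, and \eqref{eq:skew} gives $a^\top\Pi(x')u=0$ for all $x'$.
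\end{pf}

By (b), condition (C1) holds if the derivative of $V$ normal to $\E$ does not vanish. For $x\in\E$, write $\nabla V=(\nabla_wV,\nabla_zV)\in W\times\C$, so that $\nabla_wV$ is the gradient of the restriction $V|_\E$. Write also $a_i=(\alpha_i,\zeta_i)$. The next lemma prescribes $\nabla_zV$ without creating critical points. It uses a perturbation of small height and large slope, a device familiar from convex integration \citep{Gromov1986}. Codimension two is what makes this possible, because nonzero normal vectors can be turned into one another.
\begin{lemma}\label{lemma:potential}
Let $n\geq3$. Every task has a potential $V$, with as many critical points in $\M$ as $V_0$, such that:
\begin{itemize}
 \item[(i)] $\nabla_zV\neq0$ on $(\E\cap\M)\setminus\{x_d\}$.
 \item[(ii)] $\Re(\bar\zeta_i\nabla_zV)>0$ on $\E\cap\partial\Oc_i$ whenever $\zeta_i\neq0$.
\end{itemize}
\end{lemma}
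\begin{pf}
{\it Step 1: general position.} Choose a closed ball $B\subset\inte(\M)$ centered at $x_d$ such that $\nabla_wV_0\neq0$ on $(\E\cap B)\setminus\{x_d\}$. This is possible because either $x_d\notin\E$, or $x_d$ is a nondegenerate minimum of $V_0|_\E$. Let $\chi$ be smooth, with $\chi=0$ near $x_d$ and $\chi=1$ outside $B$. Put
\[
 V_1(x):=V_0(x)+\chi(x)\,b^\top x,\qquad b\in\R^{n+1}.
\]
By \eqref{eq:B1}, $V_0$ satisfies (ii). For small $b$, the function $V_1$ is thus a potential that satisfies (ii), has as many critical points in $\M$ as $V_0$, and has $\nabla_wV_1\neq0$ on $(\E\cap B)\setminus\{x_d\}$.

For almost every $b$, the restriction of $V_0+b^\top x$ to $\E$ is a Morse function \citep[Ch.~1, \S7]{Guillemin1974}. Moreover, $V_0+b^\top x$ has a critical point on $\E$ only if $b=tx-\nabla V_0(x)$ for some $(x,t)\in\E\times\R$, and these $b$ form a null set. We fix a small $b$ outside both exceptional sets. Then
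\[
 D:=\{s\in(\E\cap\M)\setminus\{x_d\}:\nabla_wV_1(s)=0\}
\]
is finite, and $\nabla_zV_1\neq0$ on $D$.

{\it Step 2: the normal derivative.} Let $K$ be the union of $D$ and the sets $\E\cap\partial\Oc_i$ with $\zeta_i\neq0$. Choose a smooth $\vartheta:\E\to\R$ that equals a fixed argument of $\zeta_i$ on each of these sets, and an argument of $\nabla_zV_1$ at each remaining point of $D$. It exists because we prescribe constants on finitely many disjoint compact sets. Then
\begin{equation}\label{eq:half}
 \Re(e^{-\jj\vartheta}\nabla_zV_1)>0
\end{equation}
on $K$, and hence on an open neighborhood $U$ of $K$ in $\E$. Let $\mu:\E\to[0,1]$ be smooth, with $\mu=0$ near $K$ and $\mu=1$ outside $U$.

There is a constant $C_0$ such that
\[
 |\nabla_zV_1(s)|\leq C_0\|s-x_d\|^2,\qquad s\in\E .
\]
This is clear if $x_d\notin\E$. If $x_d\in\E$, it holds because the mixed second derivatives of $V_1$ vanish at $x_d$, by \eqref{eq:B2}. Define
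\[
 c(s):=(C_0+1)\,\mu(s)\,\|s-x_d\|^2e^{\jj\vartheta(s)} .
\]
Using \eqref{eq:half} on $U$ and the last bound outside $U$, we obtain
\begin{equation}\label{eq:nonzero}
 \Re\big(e^{-\jj\vartheta}(\nabla_zV_1+c)\big)>0\ \text{ on }\E\setminus\{x_d\}.
\end{equation}

{\it Step 3: the perturbation.} Near $\E$, use the coordinates $(s,z)\in\E\times\C$ given by $s=(w/\|w\|,0)$. Let $\eta$ be smooth, with $\eta=1$ near $0$ and $\eta=0$ on $[1,\infty)$. For $0<\varepsilon<1/2$, put
\[
 V:=V_1+\Delta,\qquad \Delta:=\eta(|z|^2/\varepsilon^2)\,\Re\big(\overline{c(s)}\,z\big).
\]
On $\E$ we have $\nabla_zV=\nabla_zV_1+c$. So (i) follows from \eqref{eq:nonzero}, and (ii) holds because $c=0$ on $K$.

It remains to show that $V$ is a potential with the same critical points in $\M$ as $V_1$. The support of $\Delta$ lies in the compact set
\[
 T_\varepsilon:=\{(s,z):s\in\mathrm{supp}\,c,\ |z|\leq\varepsilon\},
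\]
and these sets decrease to $\mathrm{supp}\,c$ as $\varepsilon\to0$. With $C_1$ independent of $\varepsilon$, the partial derivatives of $\Delta$ satisfy
\begin{equation}\label{eq:estimates}
 \|\partial_s\Delta\|\leq C_1|z|\,\|Dc(s)\|,\qquad\|\partial_z\Delta\|\leq C_1|c(s)| .
\end{equation}
If $x_d\in\E$, then \eqref{eq:estimates} gives $\|\nabla\Delta\|=O(\|x-x_d\|^2)$ uniformly in $\varepsilon$. Thus $\nabla^2V(x_d)=\nabla^2V_1(x_d)$, and $x_d$ is the only critical point of $V$ in an open neighborhood $N$ that does not depend on $\varepsilon$. If $x_d\notin\E$, let $N=\emptyset$.

The compact set $(\M\cap\mathrm{supp}\,c)\setminus N$ misses $D\cup\{x_d\}$. Hence $\|\partial_sV_1\|$ has a positive lower bound on some neighborhood of it. For small $\varepsilon$, this neighborhood contains $(\M\cap T_\varepsilon)\setminus N$. Since $\|\partial_s\Delta\|=O(\varepsilon)$, the function $V$ has no critical point in the latter set. Outside $T_\varepsilon$ we have $V=V_1$, and for small $\varepsilon$ all critical points of $V_1$ in $\M\setminus\E$ lie outside $T_\varepsilon$. The critical points and their Hessians are therefore unchanged.

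Finally, consider $\partial\Oc_i$. If $\zeta_i\neq0$, it misses $\mathrm{supp}\,c$, and so it misses $T_\varepsilon$ for small $\varepsilon$. If $\zeta_i=0$, note that $a_i^\top\nabla\Delta$ is the derivative of $\Delta$ along $a_i-(a_i^\top x)x$. The $z$-component of this field is $-(a_i^\top x)z$, so \eqref{eq:estimates} gives $a_i^\top\nabla\Delta=O(\varepsilon)$. In both cases $a_i^\top\nabla V>0$ on $\partial\Oc_i$ for small $\varepsilon$.
\end{pf}

We can now state the main result. Sets of single-cone tasks are called open with respect to the parameters $(a_0,\theta_0,x_d)$.
\begin{thm}\label{theorem:main}
For $n\geq2$, the least number of inputs of a universal system is $m^\star(n)=2\lfloor n/2\rfloor+1$. More precisely:
\begin{enumerate}
 \item If $\Pi$ is smooth and $m<m^\star(n)$, then Problem~\ref{problem1} has no solution for a nonempty open set of single-cone tasks.
 \item For the rotational system \eqref{eq:system} and every task, a smooth feedback with $\kappa(x_d)=0$ solves Problem~\ref{problem1}. There are finitely many other equilibria, all hyperbolic and unstable. If $x_d\notin\E$, then $x_d$ is exponentially stable.
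\end{enumerate}
\end{thm}
\begin{pf}
For item (1), suppose first that $\Z=\Sn$. The rank of $\Pi$ is constant on the nonempty open set where it is largest. Near any $x_d$ in this set, there is a continuous unit tangent field $Y$ orthogonal to the range of $\Pi$. If $x_d$ is an isolated zero of $\Pi\kappa$, the straight-line homotopy from $\Pi\kappa$ to $Y$ has no zero on a small sphere around $x_d$. The index is then $0$, so $x_d$ is not asymptotically stable. This is the obstruction of \cite{Brockett1983}.

If $\Z\neq\Sn$, then $n\leq m<m^\star(n)$, so $m=n$ is even. The sign $\sigma$ is a nonzero constant on some open ball. Consider any single-cone task with $\overline{\Oc_0}$ and $x_d$ in this ball. Its cone is regular and $\delta=2$. By Lemma~\ref{lemma:degree}, every continuous feedback that gives invariance and asymptotic stability has a second equilibrium in $\M$. The region of attraction is therefore not $\M$.

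For item (2), we apply Lemma~\ref{lemma:feedback}. If $n=2$, items (a) and (b) of Lemma~\ref{lemma:system} give $\Z=\emptyset$, and we take $V=V_0$. If $n\geq3$, we take $V$ from Lemma~\ref{lemma:potential}. Condition (C1) follows from (a), (b) and (i). To check (C2), let $x\in\E\cap\partial\Oc_i$. If $\zeta_i\neq0$, use (b) to choose $u$ with $\Pi(x)u=(0,-\zeta_i)$. Then $a_i^\top\Pi(x)u=-|\zeta_i|^2<0$, which persists near $x$, and $\nabla V(x)^\top\Pi(x)u<0$ by (ii). If $\zeta_i=0$, apply (c) with $a=a_i$ and $y=\nabla V(x)$, which is allowed by (i).
\end{pf}

On a compact invariant set, global asymptotic stability and local exponential stability together give global exponential stability. The single-cone result of \cite{Berkane2021} thus extends as follows.
\begin{cor}[single constraint]\label{cor:single}
For system \eqref{eq:system}, every cone $\Oc_0$ and every $x_d\in\inte(\M)\setminus\E$, a smooth feedback makes $\M$ forward invariant and $x_d$ globally exponentially stable on $\M$.
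\end{cor}

Beyond $n$ inputs, the special structure of \eqref{eq:system} is not needed if the target and the axes avoid the singular set. Note that, by Lemma~\ref{lemma:rank}, $n+1$ rotations violate the rank assumption for all large $n$, however they are chosen.
\begin{thm}\label{theorem:generic}
Let $n\geq2$ and $m\geq n+1$. For almost every tuple $(A_1,\dots,A_m)$ of skew-symmetric matrices, $\Z$ is a closed null set, and every task with $x_d,a_0,\dots,a_I\notin\Z$ has a smooth solution of Problem~\ref{problem1} for which $x_d$ is exponentially stable. For $m=n$, this fails on a nonempty open set of tuples.
\end{thm}
\begin{pf}
The orthonormal pairs $(x,y)$ in $\R^{n+1}$ form a manifold of dimension $2n-1$. For each pair, the linear map $(A_l)_l\mapsto(y^\top A_lx)_l$ is onto $\R^m$. By parametric transversality \citep[Ch.~2, \S3]{Guillemin1974}, for almost every tuple the set
\[
 \mathcal{C}:=\{(x,y)\text{ orthonormal}:\Pi(x)^\top y=0\}
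\]
is empty or a compact manifold of dimension $2n-1-m\leq n-2$. Its projection to $\Sn$ is $\Z$, which is therefore closed and null.

Fix a task as in the statement. By \eqref{eq:skew} and \eqref{eq:B1}, on $\partial\Oc_i$ we have
\begin{equation}\label{eq:boundary}
 \Pi(x)^\top\nabla V_0(x)=-\lambda(x)\Pi(a_i)^\top x\neq0 .
\end{equation}
Hence the compact set $F:=\{x\in\Z\cap\M:\Pi^\top\nabla V_0=0\}$ lies in $\inte(\M)\setminus\{x_d\}$. Take a smooth $\chi$ supported in this open set and equal to $1$ on an open neighborhood $U$ of $F$. Put $V=V_0+\chi\,b^\top x$. For small $b$, the function $V$ is a potential and (C1) holds outside $U$. If (C1) fails at $x\in U$, then $\nabla V(x)=ty$ for some $(x,y)\in\mathcal{C}$ and $t\in\R$. This gives
\[
 b=ty+t'x-\nabla V_0(x)\quad\text{for some }t'\in\R .
\]
Such vectors $b\in\R^{n+1}$ lie in a smooth image of $\mathcal{C}\times\R^2$, whose dimension is at most $n$. So (C1) holds for almost every small $b$. By \eqref{eq:boundary}, condition (C2) holds with $u=-\Pi(x)^\top a_i$. Lemma~\ref{lemma:feedback} now applies.

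For $m=n$, take $A_l=e_le_{l+1}^\top-e_{l+1}e_l^\top$. Deleting the first row of $\Pi(x)$ leaves a triangular matrix with determinant $\pm x_1\cdots x_n$. This minor equals $x_1\det[x\ \Pi(x)]$, so $\det[x\ \Pi(x)]=\pm x_2\cdots x_n$. Thus $\sigma$ takes both signs, for this tuple and for all nearby ones. For each of them we can choose a single-cone task with $\sigma(x_d)=(-1)^n\sigma(a_0)\neq0$. Then $\delta=2$, and Lemma~\ref{lemma:degree} excludes a solution.
\end{pf}

\begin{remark}
Some targets must be excepted from exponential stability in Theorem~\ref{theorem:main} when $n$ is large. Suppose that a $C^1$ feedback with $\kappa(x_d)=0$ makes $x_d$ exponentially stable. Then $\Pi(x_d)D\kappa(x_d)$ is Hurwitz on the tangent space, so $x_d\notin\Z$. By Lemma~\ref{lemma:rank}, achieving this for every free target takes at least $2n-O(\log n)$ rotations.
\end{remark}
\begin{remark}
The lower bound concerns continuous static feedback, and for $m=n$ it uses the requirement of global attraction when $I=0$. It does not apply to discontinuous feedback or to the time-varying feedback of \cite{Coron1992}. The system \eqref{eq:system} is explicit, but the feedback \eqref{eq:kappa} depends on the whole task and is not in closed form.
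\end{remark}

\section{Example}\label{section:example}
Let $x\in\mathbb{S}^2$ be an inertial direction, such as that of the Sun, expressed in the frame of a rigid body. Let $\Oc_0$ be the field of view of an instrument fixed in the body. If the body can be turned only about $e_1$ and $e_2$, then
\begin{equation}\label{eq:two}
 \dot x=x\times(u_1e_1+u_2e_2).
\end{equation}
Here $\det[x\ \Pi(x)]=x_3$. The singular set is the equator $x_3=0$, and on it the range of $\Pi$ is spanned by $e_3$. Since $m^\star(2)=3$, some tasks are unsolvable. For one cone we can say exactly which.
\begin{cor}[two axes]\label{cor:two}
For \eqref{eq:two} with $I=0$, Problem~\ref{problem1} is solvable if and only if
\begin{equation}\label{eq:criterion}
 (e_3^\top a_0)(e_3^\top x_d)\leq0 .
\end{equation}
If \eqref{eq:criterion} holds and $e_3^\top a_0\neq0$, a solution is the quadratic feedback $u=\gamma\,\Pi(x)^\top h(x)$, with $\gamma>0$ and $h$ given by \eqref{eq:V0}.
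\end{cor}
\begin{pf}
If \eqref{eq:criterion} fails, the cone is regular and $\delta=2$, so Lemma~\ref{lemma:degree} excludes a solution.

Let \eqref{eq:criterion} hold with $e_3^\top a_0\neq0$. On $\M\setminus\{x_d\}$, the quantity
\[
 e_3^\top h=\ell_0\,e_3^\top x_d-\ell_d\,e_3^\top a_0
\]
has the sign of $-e_3^\top a_0$. Hence $\Pi^\top h$ vanishes in $\M$ only at $x_d$, and
\[
 \dot V_0=-\gamma\|\Pi^\top h\|^2/(\ell_d+\ell_0)^2<0
\]
elsewhere. On $\partial\Oc_0$ we have $a_0^\top\dot x=-\gamma\ell_d\|\Pi^\top a_0\|^2\leq0$. The quadratic feedback therefore solves the problem.

Finally, let $e_3^\top a_0=0$. Choose a cone inside $\Oc_0$, with axis and angle close to $a_0$ and $\theta_0$, to which the previous case applies. Let $V$ be its function \eqref{eq:V0}. Then $V$ satisfies (C1), and by continuity it is a potential for the original task. At the two points of $\Z\cap\partial\Oc_0$, the angular velocities $\pm a_0$ are available and produce nonzero multiples of $e_3$. They keep $a_0^\top x$ constant everywhere, so one of them satisfies (C2). Lemma~\ref{lemma:feedback} completes the proof.
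\end{pf}

For illustration, take the cone $a_0=e_3$, $\theta_0=\pi/7$ and the target $x_d=(1,2,-2)/3$ from the example of \cite{Berkane2021}, and omit the other cones. Two axes then suffice for global stabilization. For the mirror image $x_d=(1,2,2)/3$, they do not. The target can still be stabilized locally, and the cone can still be made repelling, but every continuous feedback that does both has a second equilibrium. More generally, if $I+1$ cone axes all lie strictly on the target's side of the equator, then \eqref{eq:delta} gives $\delta=I+2$. A safe stabilizing $C^1$ feedback whose other equilibria are interior and hyperbolic must then have at least $I+2$ of them, two more than the Euler characteristic of $\M$ requires.

\end{document}
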